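# THE SET OF DONSKER MEASURES OF A CLASS OF FUNCTIONS

Claude

*Autonomous unpublished manuscript*

For a countable, uniformly bounded class $\mathscr F$ of Borel functions on a compact metric space, we study the set of probability measures $P$ for which $\mathscr F$ is $P$-Donsker. We determine all the sets that occur when $\mathscr F$ is a universal bounded Donsker sequence of continuous functions tending uniformly to zero. Among them is the set of measures singular to any given $\sigma$-compact family of nonatomic measures. In the other direction, a class which is Donsker for a nonatomic $P$ is always Donsker for a continuum of nonatomic measures singular to $P$ and to each other. On the Cantor space, the universal Donsker sequences of continuous functions tending uniformly to zero form a complete coanalytic set. So, unlike the uniform Donsker property, the universal one has no Borel characterization.

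*Key words and phrases.* Empirical processes, universal Donsker classes, bands of measures, singular measures, coanalytic sets.

## 1. Introduction, notation, definitions

Let $S$ be a compact metric space, $\mathscr P(S)$ its Borel probability measures and $\mathscr P_f(S)$ those with finite support. A *class* will be a countable, uniformly bounded collection of Borel functions on $S$. A bounded subset of $C(S)$ is regarded as a class by passing to a countable dense subset.

A class is *uniform Donsker* if its empirical processes satisfy the central limit theorem uniformly in $P$, in the sense of [5]. It is *universal Donsker* if they satisfy it for each $P$ ([2]), and *universal bounded Donsker* if their sup norms are stochastically bounded for each $P$. Each property implies the next, and neither implication can be reversed ([5], Section 3).

The first and third properties can be read from the Brownian bridges $G_P$ of finitely supported measures. Zinn [15] showed that the third is equivalent to

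$$\sup_{P\in\mathscr P_f(S)}E\|G_P\|_{\mathscr F}<\infty. \tag{1.1}$$

Giné and Zinn [5] showed that the first is equivalent to (1.1) together with

$$\lim_{\eta\to0}\ \sup_{P\in\mathscr P_f(S)}E\sup\{|G_P(f)-G_P(g)|: f,g\in\mathscr F,\ \operatorname{Var}_P(f-g)<\eta^2\}=0. \tag{1.2}$$

What happens between these two conditions? Put

$$\mathscr D(\mathscr F)=\{P:\mathscr F\text{ is }P\text{-Donsker}\},\qquad \mathscr G(\mathscr F)=\{P:\mathscr F\text{ is }P\text{-pregaussian}\}.$$

We ask which sets $\mathscr D(\mathscr F)$ occur for classes satisfying (1.1). In particular, for which measures must the central limit theorem be checked before it is known for all?

Under (1.1), every discrete measure is in $\mathscr D(\mathscr F)$, and this set is closed under absolute continuity and countable mixtures (Proposition 2.2). Our main result, Theorem 2.4, describes all the possible pairs $(\mathscr G(\mathscr F),\mathscr D(\mathscr F))$ when $\mathscr F$ satisfies (1.1) and is a *null sequence*, that is, $\mathscr F=\{f_k\}\subset C(S)$ with $\|f_k\|_\infty\to0$. Proposition 3.2 of [5] concerns sequences of this kind. The description involves nothing Gaussian, only monotonicity and subadditivity.

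It follows that the closure properties just listed account for all the implications between the central limit theorems for different measures (Corollary 2.7). The theorem may fail, for instance, exactly for the measures that are not singular to a prescribed nonatomic one. The opposite pattern is impossible: if it holds for a nonatomic $P$, it also holds for many nonatomic measures singular to $P$ (Theorem 2.9). Theorem 2.10 shows that no Borel condition, such as (1.1) or (1.2), characterizes universal Donsker classes. Section 3 contains examples, including a Besov ball which is $P$-Donsker if and only if $P$ is singular. For general classes we obtain necessary conditions on $\mathscr D(\mathscr F)$, but not a full description.

The closest results we know are [2], [5] and [15], the work of Sheehy and Wellner [11] on uniformity over subsets of $\mathscr P(S)$, and van Handel's characterization of universal Glivenko–Cantelli classes [14]. They give conditions on a class, whereas here the set of measures is prescribed.

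Several ideas come from elsewhere. Proposition 2.2 and Theorems 2.9 and 2.10 are modeled on three facts about measures whose Fourier coefficients vanish at infinity ([7], [9]): they form a band, some are singular (Menshov), and the associated sets of uniqueness form a complete coanalytic set (Solovay, Kaufman). The proof of Theorem 2.9 imitates the construction of Riesz products. Theorem 2.4 is analogous to the representations of ideals by submeasures in [12] and [1]. Its building blocks, sums of bumps with arbitrary signs, are a classical source of lower bounds ([3]). A completeness theorem for martingale convergence appears in [8].

We write $\mathscr M(S)$ for the positive measures of mass $|\mu|\le1$, with the weak topology. The centered Gaussian process with covariance $\int fg\,d\mu$ is denoted by $Z_\mu$. Since $Z_{\mu+\nu}$ is the sum of independent copies of $Z_\mu$ and $Z_\nu$, the function $\mu\mapsto E\|Z_\mu\|_{\mathscr H}$ is monotone and subadditive. Condition (1.1) is equivalent to

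$$K(\mathscr F):=\sup_{P\in\mathscr P_f(S)}E\|Z_P\|_{\mathscr F}<\infty.$$

Let $X_i$ be i.i.d. with law $P$, let $P_n=n^{-1}\sum_{i\le n}\delta_{X_i}$, and let $\varepsilon_i$ be independent random signs, independent of the $X_i$. Set

$$r_n(P,\mathscr H)=n^{-1/2}E\Big\|\sum_{i\le n}\varepsilon_i\delta_{X_i}\Big\|_{\mathscr H}.$$

By the multiplier inequalities ([13], Section 2.9), there is an absolute constant $c_0$ such that

$$\sqrt{2/\pi}\;r_n(P,\mathscr H)\le E\|Z_{P_n}\|_{\mathscr H}\le c_0\sup_m r_m(P,\mathscr H), \tag{1.3}$$

where the middle expectation includes the sample.

For a finite partition $\pi$ of $\mathscr F$, let $\mathscr F_\pi$ be the set of differences of functions lying in the same cell, and put

$$\Delta(P)=\inf_\pi\limsup_n r_n(P,\mathscr F_\pi).$$

We use the standard tightness criteria ([13], Sections 1.5 and 2.3) in the form

$$P\in\mathscr D(\mathscr F)\iff\Delta(P)=0,\qquad P\in\mathscr G(\mathscr F)\iff\inf_\pi E\|Z_P\|_{\mathscr F_\pi}=0. \tag{1.4}$$

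Moreover, let $\mathscr F(\eta)=\{f\in\mathscr F:Pf^2\le\eta^2\}$. As $\eta\to0$, we have $\limsup_n r_n(P,\mathscr F(\eta))\to0$ if $P\in\mathscr D(\mathscr F)$, and $E\|Z_P\|_{\mathscr F(\eta)}\to0$ if $P\in\mathscr G(\mathscr F)$.

**1.1. Definition.** A subset of $\mathscr P(S)$ is a *band* if it is closed under countable mixtures and contains every probability measure absolutely continuous with respect to one of its members.

**1.2. Definition.** A *gauge* is a continuous function $\varphi$ on $\mathscr M(S)$ such that $0\le\varphi(\mu)\le|\mu|^{1/2}$ and

$$\varphi(\mu)\le\varphi(\mu+\nu)\le\varphi(\mu)+\varphi(\nu)\qquad\text{whenever }|\mu+\nu|\le1.$$

## 2. Results and proofs

We begin with two familiar comparisons.

**2.1. Lemma.** (a) *If $Q\le CP$ with $C$ an integer, then $r_n(Q,\mathscr H)\le2\sqrt{2C}\,r_{2Cn}(P,\mathscr H)$.*

(b) *If $P=cP'+(1-c)P''$ with $0<c<1$, then $\Delta(P)\le\sqrt c\,\Delta(P')+\sqrt{1-c}\,\Delta(P'')$.*

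PROOF. (a) Write $P$ as a mixture in which $Q$ has weight $1/C$. In a sample of size $2Cn$, the number of points drawn from $Q$ is binomial with mean $2n$. It is therefore at least $n$ with probability at least $1/2$. Deleting terms from a Rademacher sum does not increase its expected norm, and (a) follows.

(b) If $N$ is the number of points drawn from $P'$, then

$$r_n(P,\mathscr H)\le E\big[\sqrt{N/n}\;r_N(P',\mathscr H)+\sqrt{1-N/n}\;r_{n-N}(P'',\mathscr H)\big].$$

Take $\mathscr H=\mathscr F_\pi$, where $\pi$ is a common refinement of nearly optimal partitions for $P'$ and $P''$, and let $n\to\infty$. □

The next statement is a complement to Zinn's theorem.

**2.2. Proposition.** *For a class $\mathscr F$, the following are equivalent:*

(a) *$\mathscr F$ is universal bounded Donsker.*

(b) *$\mathscr D(\mathscr F)$ is a band.*

(c) *$\mathscr D(\mathscr F)$ contains all discrete measures.*

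PROOF. Assume (a). By (1.3), $\Delta\le3K(\mathscr F)$ on $\mathscr P(S)$. Let $Q$ be absolutely continuous with respect to a member of $\mathscr D(\mathscr F)$, or a countable mixture of members. For $c$ arbitrarily close to 1 we can write $Q=cQ'+(1-c)Q''$, where $Q'$ is dominated by a multiple of a finite mixture of members. By Lemma 2.1, $\Delta(Q')=0$ and $\Delta(Q)\le3K(\mathscr F)\sqrt{1-c}$. This proves (b).

Point masses are always in $\mathscr D(\mathscr F)$, so (b) implies (c).

If (a) fails, choose $Q_k\in\mathscr P_f(S)$ with $E\|Z_{Q_k}\|_{\mathscr F}\ge2^k$. The discrete measure $Q=\sum_{k\ge1}2^{-k}Q_k$ has $E\|Z_Q\|_{\mathscr F}\ge2^{k/2}$ for all $k$, so (c) fails. □

**2.3. Lemma.** *Let $\mathscr F=\bigcup_j\mathscr F_j$, where each $\mathscr F_j$ is a bounded subset of a finite-dimensional subspace of $C(S)$. Suppose that the numbers $b_j=\sup_{f\in\mathscr F_j}\|f\|_\infty$ are summable, and let $\gamma_j(\mu)=E\|Z_\mu\|_{\mathscr F_j}$. Then:*

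(a) *$\mathscr F$ is universal bounded Donsker if and only if $\sup_j\sup_P\gamma_j(P)<\infty$.*

(b) *$P\in\mathscr G(\mathscr F)$ if and only if $\gamma_j(P)\to0$.*

(c) *$P\in\mathscr D(\mathscr F)$ if and only if $\sup_nE\gamma_j(P_n)\to0$.*

PROOF. Let $Y_j$ be either $\|Z_P\|_{\mathscr F_j}$ or $n^{-1/2}\|\sum_{i\le n}\varepsilon_i\delta_{X_i}\|_{\mathscr F_j}$. The Gaussian Poincaré inequality in the first case, and the Efron–Stein inequality in the second, give $\operatorname{Var}Y_j\le2b_j^2$. Hence

$$E\sup_{j\ge J}Y_j\le\sup_{j\ge J}EY_j+2\sum_{j\ge J}b_j. \tag{2.1}$$

This gives (a), since $\gamma_j$ is continuous and $\mathscr P_f(S)$ is dense. By (1.3), the condition in (c) is equivalent to $\sup_nr_n(P,\mathscr F_j)\to0$.

For sufficiency in (b) and (c), apply (1.4). Use $\bigcup_{j\ge J}\mathscr F_j$ as one cell, estimated by (2.1), and partition finely the rest of $\mathscr F$, which is finite dimensional.

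For necessity, use $\mathscr F_j\subset\mathscr F(b_j)$ and the statement following (1.4). In (c), the finitely many remaining values of $n$ are handled by $r_n(P,\mathscr F_j)\le\sqrt n\,b_j$. □

We come to the main theorem.

**2.4. Theorem.** *For $\mathscr G,\mathscr D\subset\mathscr P(S)$, the following are equivalent:*

(a) *There is a universal bounded Donsker null sequence $\mathscr F$ with $\mathscr G(\mathscr F)=\mathscr G$ and $\mathscr D(\mathscr F)=\mathscr D$.*

(b) *There are gauges $\varphi_j$, $j\ge1$, with $\varphi_j(\delta_s)\le2^{-j}$ for all $s\in S$, such that*

$$\mathscr G=\{P:\varphi_j(P)\to0\},\qquad\mathscr D=\Big\{P:\sup_nE\varphi_j(P_n)\to0\Big\}. \tag{2.2}$$

PROOF. Assume (a). Cut the sequence into consecutive finite blocks $\mathscr F_0,\mathscr F_1,\dots$ with $b_j\le2^{-j}$ for $j\ge1$. Each $\gamma_j$ is continuous, monotone and subadditive. Also $\gamma_j(\mu)\le K(\mathscr F)|\mu|^{1/2}$ and $\gamma_j(\delta_s)\le b_j$. So (b) holds with $\varphi_j=\gamma_j/(1+K(\mathscr F))$, by Lemma 2.3.

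Assume (b). We construct a finite block $\mathscr F_j$ for which $\gamma_j$ and $\varphi_j$ are small simultaneously. Fix $j$, and write $\varphi=\varphi_j$ and $\eta=2^{-j}$.

Since $\mathscr M(S)$ is compact, there is $\rho>0$ such that $\varphi$ changes by at most $\eta$ when the mass of a measure is moved through distances at most $\rho$. Take distinct points $s_1,\dots,s_N$ and a continuous partition of unity $w_1,\dots,w_N$, with $w_i$ vanishing outside the ball of radius $\rho$ about $s_i$. Identify $q\in\mathbb R_+^N$ with $\sum q_i\delta_{s_i}$, and let $m(P)=(Pw_i)_{i\le N}$. Then

$$|\varphi(m(P))-\varphi(P)|\le\eta,\qquad P\in\mathscr P(S). \tag{2.3}$$

Define

$$\mathscr Q=\{q\in\mathbb R^N_+:|q|\le1,\ \varphi(r)\ge|r|^2\text{ for all }0\le r\le q\},$$

$$A(m)=\sup_{q\in\mathscr Q}\sum_i\sqrt{q_im_i},\qquad \mathscr H=\Big\{\sum_i\sigma_i\sqrt{q_iw_i}:q\in\mathscr Q,\ \sigma\in\{-1,1\}^N\Big\}.$$

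CLAIM 1. If $|m|\le1$, then $(\varphi(m)/2)^{5/2}\le A(m)\le\sqrt2\,\varphi(m)^{1/4}$.

PROOF OF CLAIM 1. For $q\in\mathscr Q$ we have $|q\wedge m|^2\le\varphi(q\wedge m)\le\varphi(m)$. By Cauchy–Schwarz,

$$\sum_i\sqrt{q_im_i}\le|q\wedge m|^{1/2}|q\vee m|^{1/2}\le\sqrt2\,\varphi(m)^{1/4}.$$

For the lower bound we use an exhaustion argument. Put $c=\varphi(m)/2$. The set

$$\{r:0\le r\le m,\ \varphi(r)\le c|r|\}$$

is compact and contains 0. Let $r^*$ be an element of largest mass, and let $q=m-r^*$. Every $0\le r\le q$ satisfies $\varphi(r)\ge c|r|$, because otherwise $r^*+r$ would be an element of larger mass. If $r\le cq$, then $|r|\le c$ and so $\varphi(r)\ge|r|^2$. Thus $cq\in\mathscr Q$. On the other hand,

$$|q|^{1/2}\ge\varphi(q)\ge\varphi(m)-\varphi(r^*)\ge c.$$

Since $m\ge q$, we obtain $A(m)\ge\sqrt c\,|q|\ge c^{5/2}$.

CLAIM 2. Every $f\in\mathscr H$ satisfies $\|f\|_\infty\le(2\eta)^{1/4}$.

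PROOF OF CLAIM 2. Let $f$ correspond to $q$, fix $s\in S$, and let $r$ be the restriction of $q$ to the indices with $w_i(s)>0$. By Cauchy–Schwarz, $|f(s)|\le|r|^{1/2}$. The measure $r$ is carried by points within distance $\rho$ of $s$. Therefore

$$|r|^2\le\varphi(r)\le\varphi(|r|\delta_s)+\eta\le2\eta.$$

CLAIM 3. If $P\in\mathscr P(S)$ and $m=m(P)$, then $\sqrt{2/\pi}\,A(m)\le E\|Z_P\|_{\mathscr H}\le3A(m)^{1/2}$.

PROOF OF CLAIM 3. Write $Z_P(\sqrt{w_i})=\sqrt{m_i}\,g_i$, where the $g_i$ are standard normal, though not necessarily independent. Then

$$\|Z_P\|_{\mathscr H}=\sup_{q\in\mathscr Q}\sum_i\sqrt{q_im_i}\,|g_i|,$$

which gives the lower bound. For $T>0$, this supremum is at most

$$TA(m)+\Big(\sum_im_ig_i^2\,1_{\{|g_i|>T\}}\Big)^{1/2}.$$

The last term has expectation at most $\sqrt3/T$, since $Eg_i^4=3$. Optimizing in $T$ proves the claim.

Now let $\mathscr F_j$ be a finite subset of $\mathscr H$ whose coefficient vectors $(\sigma_i\sqrt{q_i})$ are $\eta$-dense, in the Euclidean norm, among those of $\mathscr H$. Then

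$$0\le E\|Z_P\|_{\mathscr H}-\gamma_j(P)\le\eta\,E\Big(\sum_im_ig_i^2\Big)^{1/2}\le\eta. \tag{2.4}$$

By Claim 2, $\mathscr F=\bigcup_j\mathscr F_j$ is a null sequence to which Lemma 2.3 applies. It is universal bounded Donsker, because $\gamma_j\le3$.

By (2.3), (2.4) and Claims 1 and 3, for any random probability measures $\mu_j$ we have $\gamma_j(\mu_j)\to0$ in probability if and only if $\varphi_j(\mu_j)\to0$ in probability. Both sequences are bounded, so the same equivalence holds for their expectations. Take first $\mu_j=P$, and then $\mu_j=P_{n_j}$ for an arbitrary sequence $(n_j)$. Lemma 2.3 gives $\mathscr G(\mathscr F)=\mathscr G$ and $\mathscr D(\mathscr F)=\mathscr D$. □

To apply the theorem we need gauges which remain small under sampling.

**2.5. Lemma.** *Let $\mathscr K\subset\mathscr M(S)$ be a nonempty compact set of nonatomic measures, and let $\psi(\mu)=\sup_{Q\in\mathscr K}|\mu\wedge Q|$. There are gauges $\psi_l\ge\psi$ with $\sup_s\psi_l(\delta_s)\to0$ such that*

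$$\limsup_l\ \sup_nE\psi_l(P^l_n)\le\psi(P) \tag{2.5}$$

*whenever $P^l\to P$ in $\mathscr P(S)$. Here $P^l_n$ is the empirical measure of a sample of size $n$ from $P^l$.*

PROOF. Let $(w_i^l)_i$ be a finite continuous partition of unity whose supports have diameter at most $1/l$. Set

$$\psi_l(\mu)=\max_{Q\in\mathscr K}\sum_i\min(\mu w_i^l,\,Qw_i^l).$$

This is a gauge, and it dominates $\psi$. Also, $\psi_l(\delta_s)$ is at most the largest mass that a member of $\mathscr K$ gives to a closed ball of radius $1/l$. This mass tends to zero, since otherwise a limit of members of $\mathscr K$ would have an atom.

Next we show that

$$\mu_l\to\mu\quad\Longrightarrow\quad\limsup_l\psi_l(\mu_l)\le\psi(\mu). \tag{2.6}$$

Passing to a subsequence, we may assume that the maximizers $Q_l$ converge to some $Q\in\mathscr K$. Let $a:S\to[0,1]$ be continuous. Bound the $i$th minimum by the convex combination with weights $a(t)$ and $1-a(t)$, where $t$ is a point in the support of $w_i^l$. This gives

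$$\psi_l(\mu_l)\le\mu_l(a)+Q_l(1-a)+o(1)\to\mu(a)+Q(1-a).$$

The infimum of the right side over $a$ is $|\mu\wedge Q|$, which proves (2.6).

For (2.5), it is enough to consider subsequences along which the sample sizes $n_l$ are constant or tend to infinity. In the first case, $\psi_l(P^l_n)\le n\sup_s\psi_l(\delta_s)\to0$. In the second, $P^l_{n_l}\to P$ in probability, and we use (2.6) and boundedness. □

**2.6. Corollary.** *Let $\Gamma\subset\mathscr P(S)$ be a $\sigma$-compact set of nonatomic measures. There is a universal bounded Donsker null sequence $\mathscr F$ such that*

$$\mathscr D(\mathscr F)=\mathscr G(\mathscr F)=\{P:P\perp Q\text{ for all }Q\in\Gamma\}.$$

PROOF. Write $\Gamma=\bigcup_m\Gamma_m$ with $\Gamma_m$ compact, and apply Lemma 2.5 to $\mathscr K=\{0\}\cup\bigcup_m2^{-m}\Gamma_m$. Let $(\varphi_j)$ be a subsequence of $(\psi_l)$ with $\sup_s\varphi_j(\delta_s)\le2^{-j}$. Both sets in (2.2) are then equal to $\{\psi=0\}$. □

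**2.7. Corollary.** *Let $\Pi,\Gamma\subset\mathscr P(S)$, with $\Pi$ nonempty and $\Gamma$ countable. The following are equivalent:*

(a) *Some universal bounded Donsker class is Donsker for every member of $\Pi$ and for no member of $\Gamma$.*

(b) *No $Q\in\Gamma$ has its nonatomic part $Q_c$ absolutely continuous with respect to a countable mixture of members of $\Pi$.*

PROOF. Proposition 2.2 shows that (a) implies (b).

Assume (b), and fix $Q\in\Gamma$. Choose a countable mixture $P^*$ of members of $\Pi$ which maximizes the mass of the $P^*$-absolutely continuous part of $Q_c$. A maximizer is obtained by mixing a maximizing sequence. The remaining part $R_Q$ of $Q_c$ is nonzero by (b), and it is singular to each member of $\Pi$ by maximality. Apply Corollary 2.6 to $\{R_Q/|R_Q|:Q\in\Gamma\}$. □

Thus a family $\Pi$ suffices for testing the universal Donsker property of all classes satisfying (1.1) if and only if no nonatomic probability measure is singular to all its members.

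**2.8. Corollary.** *Let $\Theta\subset\mathscr P(S)$ be a nonempty compact set of pairwise singular nonatomic measures. A set $W\subset\Theta$ equals $\mathscr D(\mathscr F)\cap\Theta$ for some universal bounded Donsker null sequence $\mathscr F$ if and only if $W$ is an $F_{\sigma\delta}$.*

PROOF. The function $P\mapsto\sup_nE\varphi_j(P_n)$ is lower semicontinuous, so the set $\mathscr D$ in (2.2) is an $F_{\sigma\delta}$.

Conversely, if $W$ is an $F_{\sigma\delta}$, there are continuous $u_j:\Theta\to[0,1]$ with $W=\{u_j\to0\}$. This goes back to Hahn and Sierpiński, and we recall the construction. Write $\Theta\setminus W=\bigcup_{m\ge1}\bigcap_kO_{mk}$, with $O_{mk}$ open and decreasing in $k$. Let $\chi:\mathbb R\to[0,1]$ be continuous, compactly supported and equal to 1 on $[0,1]$. Enumerate as $(u_j)$ the functions

$$m^{-1}\chi\big(i+\log\operatorname{dist}(\cdot,\Theta\setminus O_{mk})\big),\qquad i\in\mathbb Z,\quad m,k\ge1,$$

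with the conventions $\chi(-\infty)=0$ and $\operatorname{dist}(\cdot,\varnothing)=1$.

For each $j$, apply Lemma 2.5 to $\mathscr K=\{u_j(Q)Q:Q\in\Theta\}$. Here $\psi=u_j$ on $\Theta$. By (2.5), the compactness of $\Theta$ and the continuity of $u_j$, one of the resulting gauges, say $\varphi_j$, satisfies $\sup_s\varphi_j(\delta_s)\le2^{-j}$ and

$$u_j(P)\le\varphi_j(P)\le\sup_nE\varphi_j(P_n)\le u_j(P)+2^{-j},\qquad P\in\Theta.$$

Now apply Theorem 2.4. □

Corollary 2.6 produces classes that are Donsker only for the measures singular to a given one. The next theorem shows that the roles cannot be exchanged. It requires neither (1.1) nor continuity.

**2.9. Theorem.** *Let $\mathscr F$ be a class, and let $P\in\mathscr D(\mathscr F)$ be nonatomic. There are nonatomic measures $Q_\omega\in\mathscr D(\mathscr F)$, $\omega\in\{0,1\}^{\mathbb N}$, carried by pairwise disjoint $P$-null sets, such that $P=\int Q_\omega\,d\omega$. Here $d\omega$ is the fair coin measure.*

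PROOF. By the isomorphism theorem for measures ([6], Section 17), we may assume that $S=\{0,1\}^{\mathbb N}$ and that $P$ is the fair coin measure. We shall condition $P$ on a very sparse sequence of the coordinates $\xi_a$.

CLAIM 1. Let $C$ and $N$ be positive integers, and let $\pi$ be a finite partition of $\mathscr F$. The function $Q\mapsto\sup_{n\ge N}r_n(Q,\mathscr F_\pi)$ is sequentially continuous, for setwise convergence, on $L_C=\{Q\in\mathscr P(S):Q\le CP\}$.

PROOF OF CLAIM 1. If a sequence converges setwise in $L_C$, its $n$-fold product measures converge on rectangles. By domination, they converge on all Borel sets. So each $r_n(\cdot,\mathscr F_\pi)$ is sequentially continuous. It remains to show that these functions converge uniformly on $L_C$ as $n\to\infty$.

Given $\tau>0$, (1.4) and Lemma 2.1(a) provide a partition $\pi'$ such that $\sup_{Q\in L_C}r_n(Q,\mathscr F_{\pi'})\le\tau$ for all large $n$. Choose one representative in each cell of $\pi'$. For each pair $f,g$ in a common cell of $\pi$, form the difference of their representatives. These differences make up a finite class $\mathscr H$, and for all large $n$,

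$$\sup_{Q\in L_C}|r_n(Q,\mathscr F_\pi)-r_n(Q,\mathscr H)|\le2\tau.$$

Finally, $r_n(Q,\mathscr H)\to E\|Z_Q\|_{\mathscr H}$ uniformly in $Q$. This follows from the uniform finite-dimensional central limit theorem ([5], Lemma 2.1) and the boundedness of second moments. Our functions are therefore uniformly Cauchy on $L_C$.

Give $S$ a finer Polish topology, with the same Borel sets, in which all members of $\mathscr F$ are continuous ([6], Section 13). Given integers $a_1<\dots<a_k$, let $Q_{k,\omega}$ be $P$ conditioned on $\xi_{a_i}=\omega_i$ for $i\le k$.

CLAIM 2. There are integers $a_k$ with $a_{k+1}>a_k+1$, integers $N_k$, finite partitions $\pi_k$ of $\mathscr F$, and sets $C_k$ compact in the finer topology, such that

$$\sup_{n\ge N_j}r_n(Q_{k,\omega},\mathscr F_{\pi_j})<2^{-j},\qquad Q_{k,\omega}(S\setminus C_j)<2^{-j} \tag{2.7}$$

for all $\omega$ and all $j\le k$.

PROOF OF CLAIM 2. Start with $a_1=1$. Once $a_1,\dots,a_k$ are chosen, there are finitely many measures $Q_{k,\omega}$, all in $L_{2^k}$. Lemma 2.1(a), (1.4) and tightness give $\pi_k$, $N_k$ and $C_k$ satisfying (2.7) with $j=k$.

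Now condition $Q_{k,\omega}$ further on $\xi_a=0$, or on $\xi_a=1$, where $a>a_k$. The resulting measures lie in $L_{2^{k+1}}$. As $a\to\infty$ they converge to $Q_{k,\omega}$ on cylinders, and hence setwise. By Claim 1, the finitely many strict inequalities (2.7) are preserved if $a_{k+1}$ is large enough. This proves the claim.

Let $Q_\omega$ be the law under which $\xi_{a_i}=\omega_i$ for all $i$ and the other coordinates are independent fair coins. Infinitely many coordinates remain free, so $Q_\omega$ is nonatomic. These measures are carried by disjoint $P$-null sets, and their average is $P$.

We have $Q_{k,\omega}\to Q_\omega$ weakly in the product topology. The sequence is tight in the finer topology by (2.7), so it converges there as well. In that topology the integrand defining $r_n(\cdot,\mathscr F_{\pi_j})$ is bounded and lower semicontinuous. Hence

$$\sup_{n\ge N_j}r_n(Q_\omega,\mathscr F_{\pi_j})\le2^{-j}\qquad\text{for all }j,$$

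and $Q_\omega\in\mathscr D(\mathscr F)$ by (1.4). □

The nonatomic measures singular to a fixed nonatomic $P$ form a $G_\delta$ set. Theorem 2.9 therefore shows that "$\sigma$-compact" cannot be replaced by "$G_\delta$" in Corollary 2.6, and that countability cannot be dropped from Corollary 2.7.

Finally, we return to (1.1) and (1.2). Null sequences form a separable Banach space $c_0(C(S))$, with norm $\sup_k\|f_k\|_\infty$.

**2.10. Theorem.** *Let $S$ be the Cantor space. In $c_0(C(S))$, the uniform Donsker sequences and the universal bounded Donsker sequences form Borel sets. The universal Donsker sequences form a complete coanalytic set, which in particular is neither Borel nor analytic.*

PROOF. The suprema over $P$ in (1.1) and (1.2) are lower semicontinuous functions of $(f_k)$. This gives the first assertion.

By (1.3), (2.1) and Lemma 2.3, a null sequence is $P$-Donsker if and only if

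$$\lim_N\sup_nr_n(P,\{f_k:k\ge N\})=0.$$

This is a Borel condition on the pair $((f_k),P)$. So the universal Donsker sequences form a coanalytic set.

For completeness, we reduce to this set the well-founded trees on $\mathbb N$, which form a complete coanalytic set ([6], Section 32). Write $S=\Omega\times\Omega$ with $\Omega=\{0,1\}^{\mathbb N}$. For a finite sequence $t=(n_1,\dots,n_p)$ in $\mathbb N$, let $V_t\subset\Omega$ consist of the sequences beginning with $0^{n_1}1\cdots0^{n_p}1$. Two such sets meet only if one index extends the other. Enumerate the finite sequences as $t_1,t_2,\dots$, and let $\mathscr F_j$ consist of the functions

$$(x,y)\mapsto2^{-j/2}\,1_{V_{t_j}}(x)\,\sigma(y_1,\dots,y_j),\qquad\sigma:\{0,1\}^j\to\{-1,1\}.$$

Summing over the cylinders $B$ of length $j$, we have

$$\gamma_j(\mu)=\sqrt{2/\pi}\;2^{-j/2}\sum_B\mu(V_{t_j}\times B)^{1/2}\le\mu(V_{t_j}\times\Omega)^{1/2}. \tag{2.8}$$

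List these blocks consecutively. Given a tree $T$, obtain $\mathscr F^T$ by replacing with zero all the functions in the blocks with $t_j\notin T$. The map $T\mapsto\mathscr F^T\in c_0(C(S))$ is continuous.

Suppose that $T$ is well founded. Then each $x$ belongs to only finitely many $V_t$ with $t\in T$. Hence $1_T(t_j)P(V_{t_j}\times\Omega)\to0$ for every $P$. By (2.8), Jensen's inequality and Lemma 2.3(c), $\mathscr F^T$ is universal Donsker.

Suppose that $T$ has an infinite branch. Take $x$ in all the sets $V_t$ along it, and let $P$ be the product of $\delta_x$ and the fair coin measure. Then $\gamma_j(P)=\sqrt{2/\pi}$ for infinitely many $t_j\in T$, so $\mathscr F^T$ is not $P$-pregaussian. □

## 3. Some sets of Donsker measures

The behavior in Corollary 2.6 already occurs in a classical function space. Donsker properties of Besov balls are studied in [10] and in [4], Section 4.4. The following is an endpoint case. We write $\lambda$ for Lebesgue measure on the torus $\mathbb T^d$.

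**3.1. Proposition.** *Let $2<p\le\infty$. The unit ball $U$ of $B^{d/2}_{p,1}(\mathbb T^d)$ is universal bounded Donsker, and*

$$\mathscr D(U)=\mathscr G(U)=\{P:P\perp\lambda\}.$$

PROOF. Take sufficiently smooth, compactly supported, periodized wavelets. Let $(h_{jk})_k$ be those of level $j$, scaled to have sup norm of order one. Put $\beta=d(1/2-1/p)>0$ and

$$\mathscr F_j=\Big\{\sum_kc_kh_{jk}:\|c\|_{\ell^p}\le2^{-j\beta}\Big\},$$

and add one block for the scaling functions. By the wavelet description of Besov norms ([4], Section 4.3), $U$ lies between two multiples of the closed convex hull of these blocks. Passing to this hull preserves the three properties in question, so we may work with $\bigcup_j\mathscr F_j$. At each level the supports have bounded overlap. Hence $b_j\le C2^{-j\beta}$, and Lemma 2.3 applies.

Let $q\in[1,2)$ be conjugate to $p$. Let $\rho_j^\mu$ be the function equal to $\mu(B)/\lambda(B)$ on each dyadic cube $B$ of side $2^{-j}$. Then

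$$\gamma_j(\mu)\le2^{-j\beta}\Big(\sum_k(\mu h_{jk}^2)^{q/2}\Big)^{1/q}\le C\Big(\int(\rho_j^\mu)^{q/2}\,d\lambda\Big)^{1/q}. \tag{3.1}$$

The right side is at most $C$, so $U$ is universal bounded Donsker.

By Jensen's inequality, the right side of (3.1) at $\mu=P$ also bounds $\sup_nE\gamma_j(P_n)$. If $P\perp\lambda$, then $\rho^P_j\to0$ $\lambda$-a.e. The functions $(\rho_j^P)^{q/2}$ are uniformly integrable because $q<2$. So this bound tends to zero, and $P\in\mathscr D(U)$.

If $P$ is not singular, then $P\ge c\lambda|_D$ for some $c>0$ and some set $D$ with $\lambda(D)>0$. Choose coefficients of equal modulus and suitable signs, and use $\int h_{jk}^2\,d\lambda\le C2^{-jd}$. This gives

$$\gamma_j(P)\ge c'2^{-jd/2}\sum_k\Big(\int_Dh_{jk}^2\,d\lambda\Big)^{1/2}\ge c''\int_D\sum_kh_{jk}^2\,d\lambda.$$

For large $j$, the last integrand is $H(2^jx)$, where $H$ is a fixed nonzero, nonnegative, continuous periodic function. The integral therefore tends to $\lambda(D)\int H\,d\lambda>0$, and $P\notin\mathscr G(U)$. □

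**3.2. Example.** Let $S=[0,1]^d$ and $0\le\alpha<d$. Let $\Gamma_m$ be the compact set of probability measures that give mass at most $mr^{\alpha+1/m}$ to every open ball of radius $r$, for all $r>0$. These measures are nonatomic and vanish on sets of Hausdorff dimension at most $\alpha$.

If $P$ is not carried by such a set, its lower local dimension exceeds $\alpha$ with positive probability. Some normalized restriction of $P$ then belongs to some $\Gamma_m$. Corollary 2.6 thus gives a null sequence which is $P$-Donsker exactly when $P$ is carried by a set of Hausdorff dimension at most $\alpha$.

**3.3. Example.** Let $P_\theta$ be the law on $\{0,1\}^{\mathbb N}$ of independent coin tosses with bias $\theta\in[1/4,3/4]$. By Corollary 2.8, every $F_{\sigma\delta}$ subset of $[1/4,3/4]$ is the set of $\theta$ for which some null sequence is $P_\theta$-Donsker. For instance, the central limit theorem may hold exactly for the rational biases in this interval, or exactly for the irrational ones.

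**3.4. Example.** After their Lemma 3.4, Giné and Zinn ask for which compact subsets of Hilbert space the central limit theorem holds uniformly over the laws they carry. Consider the corresponding question in $c_0$, without uniformity. To a null sequence $\mathscr F=\{f_k\}$ associate the compact set

$$L_{\mathscr F}=\{(f_k(s))_k:s\in S\}\subset c_0.$$

It depends continuously on $\mathscr F$ in the Hausdorff metric, and every law on it is the image of a law on $S$. So $\mathscr F$ is universal Donsker if and only if every law on $L_{\mathscr F}$ satisfies the central limit theorem in $c_0$. By Theorem 2.10, the compact subsets of $c_0$ with this property do not form a Borel family.

## References

[1] BORODULIN-NADZIEJA, P., FARKAS, B. and PLEBANEK, G. (2015). Representations of ideals in Polish groups and in Banach spaces. *J. Symb. Log.* **80** 1268–1289.

[2] DUDLEY, R. M. (1987). Universal Donsker classes and metric entropy. *Ann. Probab.* **15** 1306–1326.

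[3] DUDLEY, R. M. (2014). *Uniform Central Limit Theorems*, 2nd ed. Cambridge Univ. Press.

[4] GINÉ, E. and NICKL, R. (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge Univ. Press.

[5] GINÉ, E. and ZINN, J. (1991). Gaussian characterization of uniform Donsker classes of functions. *Ann. Probab.* **19** 758–782.

[6] KECHRIS, A. S. (1995). *Classical Descriptive Set Theory*. Springer, New York.

[7] KECHRIS, A. S. and LOUVEAU, A. (1987). *Descriptive Set Theory and the Structure of Sets of Uniqueness*. Cambridge Univ. Press.

[8] LECOMTE, D. and ZELENÝ, M. (2015). Universal and complete sets in martingale theory. arXiv:1512.05966.

[9] LYONS, R. (1995). Seventy years of Rajchman measures. *J. Fourier Anal. Appl.*, Kahane Special Issue, 363–377.

[10] NICKL, R. and PÖTSCHER, B. M. (2007). Bracketing metric entropy rates and empirical central limit theorems for function classes of Besov- and Sobolev-type. *J. Theoret. Probab.* **20** 177–199.

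[11] SHEEHY, A. and WELLNER, J. A. (1992). Uniform Donsker classes of functions. *Ann. Probab.* **20** 1983–2030.

[12] SOLECKI, S. (1999). Analytic ideals and their applications. *Ann. Pure Appl. Logic* **99** 51–72.

[13] VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

[14] VAN HANDEL, R. (2013). The universal Glivenko–Cantelli property. *Probab. Theory Related Fields* **155** 911–934.

[15] ZINN, J. (1990). Universal Donsker classes and type 2. In *Proc. Sixth Internat. Conf. Probab. Banach Spaces* 283–288. Birkhäuser, Boston.
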